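\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem*{exs}{Examples}

\newcommand{\veps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\wh}{\widehat}
\newcommand{\whn}{\wh{\theta}_n}
\newcommand{\T}{^{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cvgp}{\overset{p}{\longrightarrow}}
\newcommand{\cvgd}{\overset{d}{\longrightarrow}}
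\numberwithin{equation}{section}

\begin{document}

\title[Uniform inference on the spectral radius]{Uniform inference on the spectral radius of an autoregressive process with arbitrary roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We test whether the spectral radius $\rho$ of an AR$(p)$ process reaches a given value, with no assumption on the characteristic roots. They may be complex or multiple, merge, and approach the unit circle at different rates. Although $\rho$ is not Lipschitz in the coefficients and its sublevel sets are not convex, we prove that these sets have approximate supporting half-spaces in the information metric, uniformly up to the unit circle. It follows that the likelihood ratio bound for $\rho$, computed with the one-sided $\cN(0,1)$ quantile, is uniformly valid as soon as $n(1-\rho)\to+\infty$, and that it is efficient when the dominant root is separated from the others. We then build a test of ``$\rho\ge1$'' against ``$\rho<1$'' whose asymptotic level is uniform over all unstable and explosive parameters. It detects every sequence with $n(1-\rho)\to+\infty$, which is optimal, and it has the local power of the Dickey--Fuller test in the classical case. The noise only needs a finite variance.
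\end{abstract}

\maketitle

\section{Introduction and motivation}

The distance between an autoregressive process and instability is measured by the spectral radius $\rho$ of its companion matrix. For a first-order process observed $n$ times, inference on $\rho$ is well understood. The least squares (OLS) estimator is asymptotically normal when $n(1-\rho)\to+\infty$, see \citet{GP06} and \citet{PM07}, and it behaves like a functional of an Ornstein--Uhlenbeck process when $n(1-\rho)$ converges, see \citet{CW87}. Confidence intervals were built by \citet{Stock91} and \citet{Hansen99}, and their uniform validity was studied by \citet{Mik07}. We refer to \citet{ALZ26} for recent developments.

At higher orders, the limit theory of the OLS is known for fixed unit roots of any kind \citep{CW88} and for local perturbations of them \citep{Jeg91,MPZ99,BC13}. Statistical procedures, however, rely on prior knowledge of the roots. \citet{Mik07} allows one root near the unit circle. \citet{HD23} allow several in a vector model, but only near 1 and without Jordan blocks there, which excludes merging roots for a companion matrix. The test of \citet{DF79} looks for a root at 1. Its null distribution is insensitive to the other (fixed) roots \citep{Nielsen01} unless the unit root is multiple \citep{DP87}, but a rejection does not mean that the process is stable. The seasonal tests of \citet{DHF84} and \citet{HEGY90} look at finitely many known frequencies.

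\citet{BP23a} take the spectral radius itself as the central parameter. They prove the asymptotic normality of the OLS when $\rho=1-c/v_n$ with $1\ll v_n\ll n$, assuming that the limit matrix has distinct eigenvalues and that its unit roots are at $\pm1$. As the main question left open, they ask whether a unit root test can be derived for the general class of nearly unstable processes. In \citet{BP23b}, they test the rate $v_n$, again with distinct eigenvalues and with one real unit root. Our goal is to answer their question without any hypothesis on the spectrum.

\smallskip

Fix $p\ge1$ and let $\Phi_k=(X_k,\ldots,X_{k-p+1})\T$ be generated by
\begin{equation}
\label{Model}
\forall\,1\le k\le n,\qquad X_k=\theta\T\Phi_{k-1}+\veps_k,\qquad\text{that is,}\qquad\Phi_k=A\,\Phi_{k-1}+\veps_k\,e_p,
\end{equation}
where $A$ is the companion matrix of $\theta\in\dR^p$ and $e_p=(1,0,\ldots,0)\T$. The parameter $\theta=\theta_n$ may depend on $n$ in any way. The \emph{roots} of $\theta$ are the eigenvalues $\lambda_1,\ldots,\lambda_p$ of $A$, counted with multiplicity. They are the zeros of
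\[
f_\theta(z)=z^p-h_\theta(z)\qquad\text{where}\qquad h_u(z)=u_1z^{p-1}+\ldots+u_p,
\]
and $\rho(\theta)$ is their largest modulus. Let
\[
S_n=\sum_{k=0}^{n-1}\Phi_k\Phi_k\T,\qquad\whn=S_n^{-1}\sum_{k=1}^n\Phi_{k-1}X_k,\qquad\wh\sigma_n^2=\frac1n\sum_{k=1}^n\big(X_k-\whn\T\Phi_{k-1}\big)^2,
\]
and define, for $\vt\in\dR^p$ and $q>0$,
\begin{equation}
\label{DefU}
D_n(\vt)=\frac{\big((\vt-\whn)\T S_n(\vt-\whn)\big)^{1/2}}{\wh\sigma_n}\qquad\text{and}\qquad U_n(q)=\sup\{\rho(\vt):D_n(\vt)\le q\}.
\end{equation}
If $S_n$ is singular or $\wh\sigma_n=0$, we set $D_n\equiv0$, so that nothing is rejected. The Gaussian likelihood ratio statistic of ``$\theta=\vt$'' is $n\ln(1+D_n^2(\vt)/n)$. Rejecting ``$\rho(\theta)\ge r$'' when $U_n(q)<r$ is therefore a likelihood ratio test, and the problem is to choose $q$.

The function $\rho$ is not differentiable when several roots compete for the largest modulus, and it is only H\"older continuous at a multiple root. At singular points, the limit of a likelihood ratio depends on the local geometry of the hypothesis, see \citet{Chernoff54} and \citet{Drton09}. The obvious valid choice is to take for $q^2$ a quantile of $\chi_p^2$. We show that the one-sided $\cN(0,1)$ quantile is enough, for every $p$ and uniformly over all configurations of roots such that $n(1-\rho)\to+\infty$. We then adjust the critical value near the unit circle and obtain a procedure that is uniformly valid over the whole of $\dR^p$. It contains the desired unit root test.

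The key is a geometric property of the stability region. The closest results we know of come from variational analysis. \citet{BO01} proved that the root abscissa of complex monic polynomials is regular in the sense of Clarke, and the root radius is treated in \citet{BLO05} and \citet{BE12}. These works describe tangent and normal cones at a fixed polynomial. We need instead a quantitative statement for real polynomials that remains true while roots merge and drift to the circle. Its proof uses the monotonicity of the phase of a stable polynomial, a classical fact which also underlies the convex directions of \citet{Rantzer92}. Section \ref{SecRes} contains the hypotheses and the results, Section \ref{SecTools} contains the proofs, and Section \ref{SecApp} discusses implementation and open questions.

\section{Main results}
\label{SecRes}

For a sequence $(\theta_n)$ we write $\rho_n=\rho(\theta_n)$ and $\delta_n=1-\rho_n$. A root is of \emph{type} $d=1$ if it is real and of type $d=2$ otherwise. Among the following hypotheses, the first is assumed throughout. The second describes stable and nearly unstable sequences. The third is only used to state efficiency, never validity.

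\begin{enumerate}[label=(H$_\arabic*$)]
\item\label{H1} \textit{Noise}. The sequence $(\veps_k)$ is i.i.d. with mean zero and variance $0<\sigma^2<+\infty$. The initial value $\Phi_0$ is square-integrable and independent of the noise. Their laws do not depend on $n$ or $\theta$.
\item\label{H2} \textit{Spectral radius}. We have $n\,\delta_n\to+\infty$.
\item\label{H3} \textit{Separated dominant root}. For some $0<\eta<1$ and all large $n$, $\rho_n\ge\eta$ and the roots of modulus greater than $\rho_n-\eta\,\delta_n$ consist either of one simple real root, or of one simple pair $\lambda,\bar\lambda$ with $\im\lambda\ge\eta\,\delta_n$.
\end{enumerate}

The processes of \citet{BP23a} satisfy \ref{H2}, and also \ref{H3} when the limit has one unit root. We fix a level $0<\alpha<1/2$, denote by $F$ the $\cN(0,1)$ distribution function, and set $q_\infty=F^{-1}(1-\alpha)$ and $U_n=U_n(q_\infty)$.

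\subsection{Geometry of the stability region}

When $\rho(\theta)<1$, the Gaussian information matrix and the associated inner product are
\[
\Gamma(\theta)=\sum_{j\ge0}A^je_p\,e_p\T(A\T)^j\qquad\text{and}\qquad\langle u,w\rangle_\theta=u\T\,\Gamma(\theta)\,w.
\]

\begin{thm}
\label{ThmGeo}
Let $\gamma=1/(4p^2)$. There is a constant $C$, depending only on $p$, with the following property. For every $\theta$ such that $\delta=1-\rho(\theta)>0$ and every $0<\epsilon\le1$, there exists $w\in\dR^p$ with $\Vert w\Vert_\theta=1$ such that, for all $u\in\dR^p$,
\[
\Vert u\Vert_\theta\le\epsilon\sqrt\delta\quad\text{and}\quad\rho(\theta+u)\le\rho(\theta)\qquad\Longrightarrow\qquad\langle w,u\rangle_\theta\le C\,\epsilon^{1+\gamma}\sqrt\delta.
\]
\end{thm}
\begin{proof}
See Section \ref{SecGeo}.
\end{proof}

The sets $\{\rho\le r\}$, $r>0$, are not convex when $p\ge3$. The theorem says that, around any of their boundary points and at any scale much smaller than $\sqrt\delta$, they nevertheless lie in a half-space up to a negligible error. The statistical scale is $1/\sqrt n$, and it is much smaller than $\sqrt{\delta_n}$ exactly under \ref{H2}.

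\subsection{Confidence bound for the spectral radius}

\begin{thm}
\label{ThmCov}
Assume that \ref{H1} holds. Then, for any sequence $1\ll a_n\ll n$,
\[
\lim_{n\to+\infty}\ \inf_{\theta\,:\,n(1-\rho(\theta))\,\ge\,a_n}\dP_\theta\big(\rho(\theta)\le U_n\big)=1-\alpha.
\]
\end{thm}
\begin{proof}
See Section \ref{SecCov}.
\end{proof}

To describe the power against $\theta_n$ of a test of $\cH_0$: ``$\rho\ge r_n$'', where $r_n\ge\rho_n$, let
\[
\Delta_n=\sqrt n\,\min\{\Vert u\Vert_{\theta_n}:\rho(\theta_n+u)\ge r_n\}.
\]

\begin{thm}
\label{ThmOpt}
Assume that \ref{H1} and \ref{H2} hold, and that $\Delta_n\to\Delta\in[0,+\infty]$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Suppose that the noise is Gaussian. If a test has asymptotic level $\alpha$ along all the sequences of $\cH_0$ that satisfy \ref{H2}, then the upper limit of its power at $\theta_n$ is at most $F(\Delta-q_\infty)$.
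\item If $\Delta=+\infty$, then $\dP_{\theta_n}(U_n<r_n)\to1$.
\item If \ref{H3} holds, then $\dP_{\theta_n}(U_n<r_n)\to F(\Delta-q_\infty)$.
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{SecCov}.
\end{proof}

Thus in the Gaussian model, whatever the roots, the test is consistent whenever a valid test can be. In the regular case, it attains the power envelope.

\begin{exs}
The following cases explain the form of the result.
\begin{itemize}
\item \textit{The delta method is not uniformly valid.} Take $f_{\theta_n}(z)=(z-r)^2-n^{-2/3}$ with $0<r<1$, so that $\rho_n=r+n^{-1/3}$. The estimated discriminant, multiplied by $\sqrt n$, has a centered Gaussian limit. Hence the estimated roots are non-real with a probability tending to $1/2$. On this event $\rho(\whn)=(-\wh\theta_{n,2})^{1/2}=r+O_p(n^{-1/2})$ and the estimated standard error is $O_p(n^{-1/2})$. The asymptotic coverage of the plug-in bound is at most $1/2$, whatever $\alpha$.
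\item \textit{Projection is wasteful.} For $\alpha=5\%$, projecting the joint confidence ellipsoid amounts to taking $q\approx3.08$ if $p=4$ and $q\approx4.59$ if $p=12$. Theorem \ref{ThmCov} allows $q\approx1.645$.
\item \textit{Lower bounds behave differently.} For $p=2$ and roots $\pm r$, the set $\{\rho\le r\}$ is locally a wedge, strictly smaller than a half-plane. The minimum of $\rho$ over $\{D_n\le q_\infty\}$ then has an asymptotic coverage below $1-\alpha$.
\end{itemize}
\end{exs}

\subsection{A unit root test}

For $d\in\{1,2\}$ and $c\in\dR$, let $W$ be a standard Wiener process in $\dR^d$ and let $J_c$ solve $\mathrm{d}J_c=-c\,J_c\dd t+\mathrm{d}W$ with $J_c(0)=0$. Set
\begin{equation}
\label{DefNH}
H_{d,c}=\int_0^1|J_c|^2\dd t,\qquad N_{d,c}=\int_0^1J_c\T\dd W=\frac{|J_c(1)|^2-d}{2}+c\,H_{d,c},\qquad\tau_{d,c}=\frac{N_{d,c}}{\sqrt{H_{d,c}}}.
\end{equation}
For $c\ge0$, let $q_d(c)$ be the smallest $q\ge0$ such that $\dP(\tau_{d,c}<-q)\le\alpha$. In particular, $-q_1(0)$ is the Dickey--Fuller critical value. Fix a constant $Q$ and a sequence $1\ll K_n\ll n$, for instance $K_n=\ln n$. Let $\cC_n$ be the set of all $r\in[0,1]$ for which some $\vt\in\dR^p$ has a root $\lambda$ with $|\lambda|\ge r$ such that one of the following holds.
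\begin{enumerate}[label=(R$_\arabic*$)]
\item\label{R1} $D_n(\vt)\le q_d(n(1-r))$, where $d$ is the type of $\lambda$.
\item\label{R2} $D_n(\vt)\le Q$, $n(1-r)\le K_n$, and another root of $\vt$ lies within $K_n/n$ of $\lambda$.
\end{enumerate}
We reject ``$\rho\ge r$'' when $\cC_n\cap[r,1]=\varnothing$. In particular, the process is declared stable when $1\notin\cC_n$. This is an intersection-union test in the sense of \citet{Berger82}. The use of a conservative critical value on a slowly widening region, as in \ref{R2}, is a known device, see \textit{e.g.} \citet{AC12}.

\begin{thm}
\label{ThmUR}
Assume that \ref{H1} holds. There exists $Q_0$, depending only on $p$ and $\alpha$, such that for any $Q\ge Q_0$,
\[
\liminf_{n\to+\infty}\ \inf_{\theta\in\dR^p}\dP_\theta\big(\min(\rho(\theta),1)\in\cC_n\big)\ge1-\alpha.
\]
In particular, $\limsup_n\sup_{\rho(\theta)\ge1}\dP_\theta(1\notin\cC_n)\le\alpha$.
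\end{thm}
\begin{proof}
See Section \ref{SecUR}.
\end{proof}

\begin{thm}
\label{ThmPow}
Assume that \ref{H1} holds.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Under \ref{H2}, $\dP_{\theta_n}(1\notin\cC_n)\to1$. Conversely, if the noise is Gaussian and $0<n\delta_n=O(1)$, no test of uniform asymptotic level $\alpha$ on $\{\rho=1\}$ has a power tending to 1 at $\theta_n$.
\item Suppose that $n\delta_n\to c\in[0,+\infty)$. Let $\lambda$ be a root of modulus $\rho_n$ and of fixed type $d$, whose distance $g_n$ to the other $p-1$ roots satisfies $g_n\gg K_n/n$. Suppose that $n(1-|\lambda_j|)\to+\infty$ for the roots other than $\lambda$ and $\bar\lambda$. Then,
\begin{equation}
\label{LocPow}
\dP_{\theta_n}(1\notin\cC_n)\longrightarrow\dP\left(\frac{|J_c(1)|^2-d}{2\sqrt{H_{d,c}}}<-q_d(0)\right).
\end{equation}
\item If $n\delta_n\gg K_n$ and $0<\eta<q_\infty$, then $U_n(q_\infty-\eta)\le\sup\cC_n\le U_n(q_\infty+\eta)$ with a probability tending to 1.
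\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{SecPow}.
\end{proof}

\begin{rem}
For $d=1$, the limit \eqref{LocPow} is the local power function of the Dickey--Fuller $t$-test. Enlarging the null hypothesis from one simple root at 1 to the whole complement of the stability region therefore costs no local power in the classical case. For $d=2$, the critical value is that of the test of \citet{DHF84} with period 2, and the search over all frequencies calls for no correction. Taking $\rho_n=1$ in (b) shows that the asymptotic size of the test is exactly $\alpha$.
\end{rem}

\section{Technical tools}
\label{SecTools}

By scaling we take $\sigma=1$. By conditioning and dominated convergence, we treat $\Phi_0$ as a constant. We write $\wh u=\whn-\theta_n=S_n^{-1}M_n$ with $M_n=\sum_{k=1}^n\Phi_{k-1}\veps_k$, so that
\begin{equation}
\label{Sigma}
n\,\wh\sigma_n^2=\sum_{k=1}^n\veps_k^2-M_n\T S_n^{-1}M_n.
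\end{equation}
The letter $C$ denotes a positive constant that may change from line to line. It depends only on $p$, $\alpha$ and the parameters $L$, $\eta$ of the current statement. The symbol $\preceq$ is the order of symmetric matrices and $x^+=\max(x,0)$. All statements on sequences also hold along subsequences, with the same proofs.

\subsection{Linear algebra}

Let $f$ be a monic polynomial of degree at most $p$. A \emph{solution} of $f$ is a complex sequence $(y_j)_{j\ge0}$ satisfying the linear recurrence with characteristic polynomial $f$. We set $\Vert y\Vert_m^2=\sum_{j<m}|y_j|^2$, and we denote by $G_y$ the rational function $\sum_jy_jz^{-j-1}$, whose denominator is $f$.

The matrix $(e_p,Ae_p,\ldots,A^{p-1}e_p)$ is triangular with unit diagonal. Hence the solutions of $f_\theta$ are exactly the sequences $y_j=u\T A^je_p$ with $u\in\dC^p$, and then $G_y=h_u/f_\theta$. We write $\Vert u\Vert_{\theta,m}=\Vert y\Vert_m$ and denote by $\Gamma_m$ the matrix of this norm, so that $\Gamma_\infty=\Gamma(\theta)$. Expanding $\Phi_0$ on the columns of the same triangular matrix gives, for $\rho(\theta)\le2$ and $m\le+\infty$,
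\begin{equation}
\label{Init}
\sum_{k<m}A^k\Phi_0\Phi_0\T(A\T)^k\preceq C|\Phi_0|^2\,\Gamma_{m+p},\qquad\text{whence}\qquad\dE[S_n]\preceq(n+C|\Phi_0|^2)\,\Gamma_{n+p}.
\end{equation}
If $\lambda$ is a root of $\theta$, define $b\in\dC^p$ by $h_b(z)=f_\theta(z)/(z-\lambda)$. Then $b\T A^je_p=\lambda^j$, so $b\T A=\lambda\,b\T$ and
\begin{equation}
\label{DefY}
Y_k=b\T\Phi_k\qquad\text{satisfies}\qquad Y_k=\lambda Y_{k-1}+\veps_k.
\end{equation}
The first lemma, an inequality of Tur\'an type, takes the place of diagonalization.

\begin{lem}[Growth]
\label{LemGrowth}
Let $y$ be a solution of $f$, whose zeros have modulus at most $\rho$. Let $m\ge p$ and $N\ge1$ be integers, and let $L\ge1$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\rho^m\le L$, then $\Vert y\Vert_{Nm}\le C^N\Vert y\Vert_m$. Moreover, there is $a=a(p,L)>\ln L$ such that $\sum_j\ee^{-2aj/m}|y_j|^2\le C\Vert y\Vert_m^2$.
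\item If $\rho\le1$, then $\Vert y\Vert_{Nm}\le CN^C\Vert y\Vert_m$.
\item If $\rho<1$, then $\sum_{j\ge pm}|y_j|^2\le((1+\rho^m)^p-1)^2\,\Vert y\Vert_\infty^2$.
\end{enumerate}
\end{lem}
\begin{proof}
We may assume that $f$ has degree $p$. For $s\ge1$, the Cayley--Hamilton theorem applied to the $s$-th power of the companion matrix gives
\[
y_{j+ps}=\sum_{i<p}c_i\,y_{j+is}\qquad\text{with}\qquad\sum_{i<p}|c_i|\le(1+\rho^s)^p-1.
\]
Taking $s=m$ proves (c). For (a), cut the indices into blocks of length $s=\lfloor m/p\rfloor$. The norm of $y$ on a block is at most $(1+L)^p$ times its largest norm on the $p$ previous blocks. The first $p$ blocks lie in $[0,m)$ and $2pN$ blocks cover $[0,Nm)$. This gives the first bound, and the second follows by summing a geometric series. To get (b), iterate (a) with $N=2$ and $L=1$.
\end{proof}

\begin{lem}[Distant frequencies]
\label{LemEval}
Let $f$ depend on $n$, with zeros satisfying $|\lambda_j|^n\le L$. Let $z_n\in\dC$ be such that $\min_j|z_n-\lambda_j|\gg\eta_n$, where $\eta_n=1/n+||z_n|-1|\to0$. Then, uniformly over the solutions of $f$,
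\[
|G_y(z_n)|=o(\sqrt n)\,\Vert y\Vert_n.
\]
If $\eta_n=O(1/n)$, the same bound holds for $\max_{m\le n}|\sum_{j<m}y_jz_n^{-j}|$.
\end{lem}
\begin{proof}
Take $a$ from Lemma \ref{LemGrowth}(a) with $m=n$, and set $\mu_j=\ee^{-a/n}\lambda_j$. The function $\Psi(w)=\sum_jy_j\ee^{-aj/n}w^j$ has norm at most $C\Vert y\Vert_n$ in the Hardy space $H^2$ of the disc. It is a linear combination of the Takenaka--Malmquist functions
\[
\frac{\sqrt{1-|\mu_j|^2}}{1-\mu_jw}\,\prod_{i<j}\frac{w-\bar\mu_i}{1-\mu_iw},\qquad1\le j\le\deg f,
\]
which are orthonormal. At $w=\ee^{a/n}/z_n$ we have $\Psi(w)=z_nG_y(z_n)$, $||w|-1|=O(\eta_n)$ and $|1-\mu_jw|\gg\eta_n$. Since $1-|\mu_j|\le|1-\mu_jw|+||w|-1|$,
\[
\frac{1-|\mu_j|^2}{|1-\mu_jw|^2}=o(1/\eta_n)\qquad\text{and}\qquad\left|\frac{w-\bar\mu_j}{1-\mu_jw}\right|^2=1+\frac{(|w|^2-1)(1-|\mu_j|^2)}{|1-\mu_jw|^2}\longrightarrow1.
\]
The first claim follows from the Cauchy--Schwarz inequality. For the second, we have $\sum_{j<m}y_jz^{-j-1}=G_y(z)-z^{-m}G_{y'}(z)$, where $y'_j=y_{j+m}$ is a solution with $\Vert y'\Vert_n\le C\Vert y\Vert_n$.
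\end{proof}

In the next two lemmas, $r=\rho(\theta)<1$ and $\delta=1-r$. Let
\[
f^*(z)=\prod_{j=1}^p(1-\bar\lambda_jz),\qquad B=\frac{f_\theta}{f^*},\qquad k_u=\frac{h_u}{f^*},\qquad\text{so that}\qquad\frac{f_{\theta+u}}{f^*}=B-k_u.
\]
Since $|f^*|=|f_\theta|$ on the unit circle, $\Vert u\Vert_\theta$ is the $H^2$ norm of $k_u$. Hence, for $|z|<1$,
\begin{equation}
\label{kB}
|k_u(z)|\le\frac{\Vert u\Vert_\theta}{\sqrt{1-|z|}}\qquad\text{and}\qquad|B(z)|\ge\prod_{j=1}^p\frac{|z-\lambda_j|}{1-|z|^2+|z-\lambda_j|},
\end{equation}
the second bound coming from $1-\bar\lambda_jz=1-|z|^2+z(\bar z-\bar\lambda_j)$.

\begin{lem}[Distance to instability]
\label{LemDist}
There is $\epsilon_0(p)>0$ such that $\Vert u\Vert_\theta\le\epsilon_0\sqrt\delta$ implies $\rho(\theta+u)\le1-\delta/2$. On the other hand, there is $u\in\dR^p$ with $\Vert u\Vert_\theta\le3\sqrt\delta$ and $\rho(\theta+u)=1$.
\end{lem}
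\begin{proof}
On $|z|=1-\delta/2$, \eqref{kB} gives $|B|\ge3^{-p}$ and $|k_u|\le2\epsilon_0$, so the first claim follows from Rouch\'e's theorem. For the second, move a root $\lambda=r\ee^{\ii\omega}$ to $\ee^{\ii\omega}$, together with its conjugate if it is not real. Let $\beta(z)=\delta\ee^{\ii\omega}/(z-\lambda)$ and let $\beta'$ be its analogue for $\bar\lambda$. Then $h_u/f_\theta$ equals $\beta$ or $\beta+\beta'-\beta\beta'$. On the unit circle, $\beta$ and $\beta'$ are bounded by 1 and have $L^2$ norm at most $\sqrt\delta$.
\end{proof}

For a root $\lambda$ of modulus $r$ with $\im\lambda>0$, we set
\begin{equation}
\label{Kappa}
\kappa=\delta+\im\lambda,\qquad t=\frac{\im\lambda}{\kappa}\qquad\text{and}\qquad[\zeta]=\Big(\re\zeta,\ \frac{\im\zeta}{t}\Big)\T\quad(\zeta\in\dC).
\end{equation}
Since $t\le1$, we have $|[\zeta\zeta']|\le2\,|[\zeta]|\,|[\zeta']|$.

\begin{lem}[Interpolation]
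\label{LemInterp}
For every $\zeta\in\dC$, there is $u\in\dR^p$ such that $k_u(\lambda)=\zeta$ and $\Vert u\Vert_\theta\le9\sqrt\delta\,|[\zeta]|$.
\end{lem}
\begin{proof}
For $x\in\dR^2$, the series $\sum_j(x\T[\lambda^j])z^j$ has real coefficients and is a combination of $1/(1-\lambda z)$ and $1/(1-\bar\lambda z)$. It is therefore equal to $k_u$ for some $u\in\dR^p$. With $G=\sum_j[\lambda^j][\lambda^j]\T$, we have $[k_u(\lambda)]=Gx$ and $\Vert u\Vert_\theta^2=x\T Gx$. The quantity $|1-\lambda^2|^2=(1-r^2)^2+4(\im\lambda)^2$ lies between $\kappa^2/2$ and $4\kappa^2$. Summing geometric series,
\[
\det G=\frac{\kappa^2}{(1-r^2)^2|1-\lambda^2|^2}\ge\frac1{16\,\delta^2},\qquad\tr G\le\frac1{1-r^2}+\frac{\kappa^2(1+r^2)}{(1-r^2)|1-\lambda^2|^2}\le\frac5\delta.
\]
Thus $G^{-1}\preceq80\,\delta\,I_2$, and we take $x=G^{-1}[\zeta]$.
\end{proof}

Finally, let $r>0$ and let $g$ be a real polynomial. For $z=r\ee^{\ii\omega}$, the quantities
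\[
E_g(x)=\re g(z)\qquad\text{and}\qquad O_g(x)=\frac{\im g(z)}{\im z}=\frac{g(z)-g(\bar z)}{z-\bar z}
\]
are polynomials in $x=\cos\omega$. If $g$ is monic of degree $p$, they have degrees $p$ and $p-1$, and the leading coefficient of $O_g$ is $(2r)^{p-1}$. The next lemma is a form of the classical Hermite--Biehler theorem.

\begin{lem}[Monotone phase]
\label{LemHB}
If $g$ is real and monic of degree $p$, with all its zeros in $\{|z|\le r\}$, then $E_g'O_g-E_gO_g'\ge0$ on $\dR$.
\end{lem}
\begin{proof}
By continuity, we may assume that the zeros lie in $\{|z|<r\}$. The argument of $g(r\ee^{\ii\omega})$ then has a positive derivative and goes from 0 to $p\pi$ on $[0,\pi]$. So $E_g$ has $p$ distinct zeros $x_j\in(-1,1)$, at which the positivity of this derivative reads $O_g(x_j)E_g'(x_j)>0$. Hence $O_g/E_g=\sum_jc_j/(x-x_j)$ with all $c_j>0$, and this function has a negative derivative.
\end{proof}

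\subsection{Proof of Theorem \ref{ThmGeo}}
\label{SecGeo}

Write $f=f_\theta$ and $r=\rho(\theta)$. We may assume that $\epsilon$ is smaller than a constant depending on $p$, since otherwise any $w$ works. Call $u$ \emph{admissible} if $\Vert u\Vert_\theta\le\epsilon\sqrt\delta$ and $\rho(\theta+u)\le r$. It suffices to find a non-zero linear form $\ell$, with dual norm $\Vert\ell\Vert$, such that $\ell(u)\le C\epsilon^{1+\gamma}\sqrt\delta\,\Vert\ell\Vert$ for all admissible $u$.

\smallskip\noindent\textit{Step 1: two simple cases.} An admissible $u$ satisfies $f_{\theta+u}(r)\ge0$ and $(-1)^pf_{\theta+u}(-r)\ge0$. If $r$ is a root of $\theta$, then $\ell(u)=h_u(r)\le0$. If $-r$ is a root, then $\ell(u)=(-1)^ph_u(-r)\le0$. Next, suppose that $r^p\le\epsilon^{1+\gamma}$, so that $r\le1/2$. The form $\ell(u)=h_u(r)$ satisfies $\ell(u)\le f(r)\le(2r)^p$, and $\Vert\ell\Vert\ge2^{-p}$ as one sees by taking $h_u=1$. This case is also settled. Since $(1+\gamma)(1-1/p)\le1-1/(2p)$, we may assume from now on that
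\begin{equation}
\label{rLarge}
r^{p-1}\ge\epsilon^{1-1/(2p)}
\end{equation}
and that $\lambda=r\ee^{\ii\omega_0}$ is a root, with $0<\omega_0<\pi$.

\smallskip\noindent\textit{Step 2: a plane curve.} Let $\nu=|f^*(\lambda)|$ and $x_0=\cos\omega_0$. With $\kappa$ as in \eqref{Kappa}, define for any real polynomial $g$
\[
v_g(x)=\nu^{-1}\big(E_g(x),\ \kappa\,O_g(x)\big)\T,\qquad x\in\cI=\{\cos\omega:0\le\omega\le\pi,\ |\omega-\omega_0|\le\delta/8\}.
\]
Thus $v_g(x_0)=[g(\lambda)]/\nu$ and $v_f(x_0)=0$. Let $\Omega$ be the closed disc of center $\lambda$ and radius $\delta/2$. Since $|1-\bar\lambda_j\lambda|\ge\delta$, we have $2^{-p}\nu\le|f^*|\le2^p\nu$ on $\Omega$. We claim that
\begin{equation}
\label{vUp}
\sup_\cI|v_g|\le C\nu^{-1}\sup_\Omega|g|.
\end{equation}
Indeed, a point $z=r\ee^{\ii\omega}$ of the arc defining $\cI$ lies within $\delta/8$ of $\lambda$. If $\im z\ge\delta/16$, then $\kappa\le19\im z$ and the bound is clear. Otherwise $\kappa\le2\delta$, the segment $[\bar z,z]$ lies within $\delta/4$ of $\lambda$, and Cauchy's estimate gives $|O_g|\le4\sup_\Omega|g|/\delta$.

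Markov's inequality states that $\sup_\cI|P'|\le2p^2|\cI|^{-1}\sup_\cI|P|$ for a polynomial $P$ of degree at most $p$. Together with \eqref{kB} and \eqref{vUp}, it shows that every admissible $u$ satisfies
\begin{equation}
\label{vh}
\sup_\cI|v_{h_u}|\le C\epsilon\qquad\text{and}\qquad\sup_\cI|v_{h_u}'|\le C\epsilon/|\cI|.
\end{equation}
In the other direction,
\begin{equation}
\label{vLow}
\sup_\cI|v_f|\ge r^{p-1}/C.
\end{equation}
If $r\ge1/2$, the arc contains a point $z$ at distance at least $\delta/C$ from all the roots. There $|B(z)|\ge1/C$ by \eqref{kB}, and $|v_f|\ge|f(z)|/\nu\ge1/C$ because $\im z\le\kappa$. If $r<1/2$, then $|\cI|\ge1/C$ and $\kappa/\nu\ge1/C$, so \eqref{vLow} follows from the value of the leading coefficient of $O_f$.

\smallskip\noindent\textit{Step 3: choice of a tangent.} The velocity $v_f'(x_0)$ may be arbitrarily small. We look for a nearby point where the curve is still close to the origin but already moves fast. Let $\cI'\subset\cI$ be an interval of length $\epsilon^{2\gamma}|\cI|$ containing $x_0$. The Remez inequality gives $\sup_\cI|P|\le(4|\cI|/|\cI'|)^p\sup_{\cI'}|P|$ in degree at most $p$ (for this and Markov's inequality, see Chap. 5 of \citealp{BE95}). By \eqref{rLarge}, \eqref{vLow} and $2\gamma p=1/(2p)$,
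\[
\sup_{\cI'}|v_f|\ge\epsilon^{2\gamma p}\,r^{p-1}/C\ge\epsilon/C\ge\epsilon^{1+\gamma}.
\]
Follow the curve from $x_0$, inside $\cI'$, until $|v_f|$ first reaches $\epsilon^{1+\gamma}$. On the way, there is a point $x_1$ such that
\begin{equation}
\label{x1}
|v_f(x_1)|\le\epsilon^{1+\gamma}\qquad\text{and}\qquad|v_f'(x_1)|\ge\epsilon^{1+\gamma}/|\cI'|=\epsilon^{1-\gamma}/|\cI|.
\end{equation}
Set $\xi=v_f'(x_1)/|v_f'(x_1)|$ and $\ell(u)=\det(\xi,v_{h_u}(x_0))$. For an admissible $u$, Lemma \ref{LemHB} applied to $g=f-h_u$ gives
\[
\det\left(\xi-\frac{v_{h_u}'(x_1)}{|v_f'(x_1)|},\ v_f(x_1)-v_{h_u}(x_1)\right)\ge0.
\]
By \eqref{vh} and \eqref{x1}, the first column is within $C\epsilon^\gamma$ of $\xi$. The second has norm at most $C\epsilon$ and is within $C\epsilon^{1+\gamma}$ of $-v_{h_u}(x_0)$. Hence $\ell(u)\le C\epsilon^{1+\gamma}$.

\smallskip\noindent\textit{Step 4: the norm of $\ell$.} Choose $\zeta_0\in\dC$ with $|[\zeta_0]|=1$ and $\det(\xi,[\zeta_0])=1$, and let
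\[
\zeta=\nu\,\zeta_0/f^*(\lambda)=\zeta_0\,\overline{f^*(\lambda)}/\nu.
\]
By \eqref{vUp} applied to $f^*$, we have $|[f^*(\lambda)]|\le C\nu$, so that $|[\zeta]|\le C$. Lemma \ref{LemInterp} provides $u$ with $\Vert u\Vert_\theta\le C\sqrt\delta$ and $h_u(\lambda)=\nu\zeta_0$, that is, $\ell(u)=1$. Therefore $\sqrt\delta\,\Vert\ell\Vert\ge1/C$, which ends the proof.\qed

\subsection{Proof of Theorems \ref{ThmCov} and \ref{ThmOpt}}
\label{SecCov}

We will often use the following fact. If $(c_{ij})_{i,j\le n}$ is a deterministic complex array with $\max_i|c_{ii}|=O(1/n)$, then
\begin{equation}
\label{Quad}
\dE\Big|\sum_{i,j}c_{ij}\veps_i\veps_j-\sum_ic_{ii}\Big|\le\Big(2\sum_{i,j}|c_{ij}|^2\Big)^{1/2}+o(1).
\end{equation}
Indeed, the first term bounds the $L^2$ norm of the off-diagonal part. Truncating at $|\veps_i|\le K$, the $L^1$ norm of $\sum_ic_{ii}(\veps_i^2-1)$ is $O(K/\sqrt n)+O(\dE[\veps_1^2\mathbf 1_{|\veps_1|>K}])$, and $K$ is arbitrary.

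\begin{lem}[Gaussian regime]
\label{LemCLT}
Under \ref{H2}, with $\Gamma=\Gamma(\theta_n)$,
\[
n^{-1}\,\Gamma^{-1/2}S_n\Gamma^{-1/2}\cvgp I_p,\qquad\sqrt n\,\Gamma^{1/2}\,\wh u\cvgd\cN_p(0,I_p),\qquad\wh\sigma_n\cvgp1.
\]
\end{lem}
\begin{proof}
Let $u=u_n$ satisfy $\Vert u\Vert_{\theta_n}=1$, and let $y$ be the associated solution. We have $u\T\Phi_k=u\T A^k\Phi_0+\sum_{i=1}^ky_{k-i}\veps_i$, and the first terms have a bounded sum of squares by \eqref{Init}. For $0<s\le1$, the contribution of the second terms to $n^{-1}\sum_{k<ns}(u\T\Phi_k)^2$ is the quadratic form with coefficients
\[
c_{ij}=\frac1n\sum_{\max(i,j)\le k<ns}y_{k-i}\,y_{k-j},\qquad|c_{ij}|^2\le\frac1{n^2}\sum_{l\ge|i-j|}y_l^2.
\]
By Lemma \ref{LemGrowth}(c), $\sum_{l\ge\eta n}y_l^2\to0$ for each $\eta>0$. Hence $\sum|c_{ij}|^2\to0$ and $\sum c_{ii}\to s$, and \eqref{Quad} yields $n^{-1}\sum_{k<ns}(u\T\Phi_k)^2\to s$ in probability. The first claim follows by polarization. By monotonicity the convergence is uniform in $s$, so $\max_{k<n}(u\T\Phi_k)^2/n\to0$ in probability. As the noise is i.i.d., this implies the conditional Lindeberg condition for $u\T M_n/\sqrt n$, which thus converges to $\cN(0,1)$ by Cor. 3.1 of \citet{HH80}. We conclude with the Cram\'er--Wold device and \eqref{Sigma}.
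\end{proof}

\noindent\textit{Coverage.} Let $(\theta_n)$ satisfy \ref{H2} and let $0<\eta<q$. Choose $R_n\to+\infty$ so slowly that $\epsilon_n=R_n/\sqrt{n\delta_n}$ satisfies $R_n\epsilon_n^\gamma\to0$. Theorem \ref{ThmGeo} provides a deterministic vector $w_n$ for $(\theta_n,\epsilon_n)$. Set $u=\wh u+(q-\eta)\,w_n/\sqrt n$. By Lemma \ref{LemCLT}, with a probability tending to 1, $D_n(\theta_n+u)\le q$ and $\Vert u\Vert_{\theta_n}\le R_n/\sqrt n=\epsilon_n\sqrt{\delta_n}$. If moreover $U_n(q)<\rho_n$, then $\rho(\theta_n+u)\le\rho_n$ and so
\[
\sqrt n\,\langle w_n,\wh u\rangle_{\theta_n}+q-\eta\le CR_n\epsilon_n^\gamma.
\]
The first term converges to $\cN(0,1)$. Letting $\eta\to0$, we obtain
\begin{equation}
\label{Cover}
\limsup_{n\to+\infty}\ \dP_{\theta_n}\big(U_n(q)<\rho_n\big)\le F(-q).
\end{equation}
Since the sequence is arbitrary, the lower limit in Theorem \ref{ThmCov} is at least $1-\alpha$. Equality follows from Theorem \ref{ThmOpt}(c), proved below, with $f_{\theta_n}(z)=z^{p-1}(z-1/2)$ and $r_n=1/2$.

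\smallskip\noindent\textit{Parts (a) and (b) of Theorem \ref{ThmOpt}.} Suppose that $\Delta<+\infty$ and let $u_n$ attain the minimum defining $\Delta_n$. By Lemma \ref{LemDist}, $\theta_n+u_n$ is a sequence of $\cH_0$ that satisfies \ref{H2}. Its Gaussian log-likelihood ratio against $\theta_n$ is $u_n\T M_n-u_n\T S_nu_n/2$, which converges under $\theta_n$ to $\cN(-\Delta^2/2,\Delta^2)$. Le Cam's third lemma and the Neyman--Pearson lemma give (a). For (b), Lemma \ref{LemCLT} shows that, for any fixed $q$,
\begin{equation}
\label{Ball}
\sup\{\sqrt n\,\Vert\vt-\theta_n\Vert_{\theta_n}:D_n(\vt)\le q\}=O_p(1).
\end{equation}

\smallskip\noindent\textit{Part (c).} We may assume that $\Delta<+\infty$. Let $\lambda=\rho_n\ee^{\ii\omega}$ be the dominant root with $\im\lambda\ge0$, and write $\delta=\delta_n$. Fix $R$, let $\Vert u\Vert_{\theta_n}\le R/\sqrt n$ and set $\epsilon=R/\sqrt{n\delta}\to0$. By Lemma \ref{LemDist}, the roots of $\theta_n+u$ lie in $\{|z|\le1-\delta/2\}$, where $|k_u|\le2\epsilon$. By \eqref{kB} and \ref{H3}, $|B|\ge1/C$ on the part of this disc where $|z|\ge\rho_n-\eta\delta/2$, outside the open discs of radius $\eta\delta/4$ around $\lambda$ and $\bar\lambda$. By Rouch\'e's theorem, the disc around $\lambda$ contains exactly one root $z$ of $\theta_n+u$, and $\rho(\theta_n+u)=|z|$.

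On this disc, $\beta(z)=\delta B(z)/(z-\lambda)$ satisfies $1/C\le|\beta|\le C$. The equation $z-\lambda=\delta k_u(z)/\beta(z)$ and Cauchy's estimate give $z-\lambda=\delta k_u(\lambda)/\beta(\lambda)+O(\delta\epsilon^2)$. Since $\rho_n\ge\eta$ and $\delta\epsilon^2=R^2/n$,
\[
\rho(\theta_n+u)=\rho_n+\ell_n(u)+O(1/n)\qquad\text{with}\qquad\ell_n(u)=\re\big(\ee^{-\ii\omega}\delta\,k_u(\lambda)/\beta(\lambda)\big).
\]
We have $\Vert\ell_n\Vert\ge\sqrt\delta/C$. This follows from Lemma \ref{LemInterp} if $\lambda$ is not real, because $t\ge\eta/2$, and from the choice $k_u=1/(1-\lambda z)$ otherwise. The remainder is thus negligible compared with $s_n=\Vert\ell_n\Vert/\sqrt n$. It follows that $r_n=\rho_n+s_n(\Delta+o(1))$ and, by \eqref{Ball} and Lemma \ref{LemCLT}, that $U_n=\rho_n+\ell_n(\wh u)+s_n(q_\infty+o_p(1))$. Since $\ell_n(\wh u)/s_n$ converges to $\cN(0,1)$, the result is proved.\qed

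\subsection{Proof of Theorem \ref{ThmUR}}
\label{SecUR}

We begin with the limit laws. The variable $\tau_{d,c}$ has no atom. Indeed, for every $x$, $N_{d,c}^2-x^2H_{d,c}$ has a non-zero component in the fourth Wiener chaos, and a non-constant element of a finite sum of chaoses has a density \citep{Shi80}. By \eqref{DefNH}, $\tau_{d,c}$ is almost surely continuous in $c$. As $c\to+\infty$, $2cH_{d,c}/d\to1$ in probability, so $\tau_{d,c}$ converges to $\cN(0,1)$ by the martingale central limit theorem, as in \citet{CW87}. Hence $q_d$ is bounded and $q_d(c)\to q_\infty$. Finally $q_*=\min(q_1(0),q_2(0))$ is positive, because $\dP(\chi_d^2<d)>1/2>\alpha$.

The proof rests on three lemmas. The first is in the spirit of the block method of \citet{SMTJR18}, but it only uses two moments.

\begin{lem}[Empirical covariance]
\label{LemGram}
Let $L\ge1$ and $\eta>0$. There is $C$ such that, if $1\ll m\le n$ and $\rho_n^m\le L$,
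\[
\liminf_{n\to+\infty}\ \dP_{\theta_n}\big(n\,\Gamma_m\preceq C\,S_n\big)\ge1-\eta.
\]
\end{lem}
\begin{proof}
Fix an integer $K$, let $s=\lfloor m/(3K)\rfloor$, and consider $N=\lfloor n/(3s)\rfloor\ge K$ consecutive time blocks of length $3s$. Let $y$ be the solution associated with $u\in\dR^p$. On the $l$-th block, the vector $(u\T\Phi_k)$ is the sum of a solution of $f_{\theta_n}$ and of $T_u\veps^{(l)}$, where $\veps^{(l)}$ is the noise of the block and $T_u=(y_{k-i}\mathbf 1_{i\le k})_{0\le k<3s,\,1\le i<3s}$. Let $\Pi$ be the orthogonal projection of $\dR^{3s}$ whose kernel is the space of real solutions. It does not depend on $u$, and
\[
u\T S_nu\ \ge\ \sum_{l=1}^N|\Pi T_u\veps^{(l)}|^2\ =\ u\T\Sigma\,u
\]
for a symmetric random matrix $\Sigma$. For $s\le i<2s$ and any solution $x$, Lemma \ref{LemGrowth}(a) gives
\[
\Vert y\Vert_s\le\Big(\sum_{j<s}|y_j-x_{i+j}|^2\Big)^{1/2}+C\Vert x\Vert_s.
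\]
The $i$-th column of $T_u$ vanishes on $[0,s)$, so its distance to $x$ is at least $\Vert y\Vert_s/C$. Thus $Ns\,\Gamma_s\preceq C\,\dE[\Sigma]$.

Every column of $T_u$ has norm at most $C\Vert y\Vert_s$. Hence each entry of $(Ns)^{-1}\Gamma_s^{-1/2}\Sigma\,\Gamma_s^{-1/2}$ is a block diagonal quadratic form in the noise with $\max|c_{ij}|\le C/(Ns)$, and so $\sum|c_{ij}|^2\le C/N$. By \eqref{Quad}, its $L^1$ distance to its mean is at most $C/\sqrt K+o(1)$. So far $C$ does not depend on $K$. For $K=K(p,L,\eta)$ large enough, Markov's inequality gives $Ns\,\Gamma_s\preceq C\Sigma$ with probability at least $1-\eta-o(1)$. It remains to note that $Ns\ge n/6$ and $\Gamma_m\preceq C^K\Gamma_s$.
\end{proof}

Suppose that $\rho_n^n\le L$. By \eqref{Init} and Lemma \ref{LemGrowth}(a), $\dE[M_n\T\Gamma_n^{-1}M_n]=\tr(\Gamma_n^{-1}\dE[S_n])\le Cn$ for large $n$. Lemma \ref{LemGram} with $m=n$ then shows that $M_n\T S_n^{-1}M_n$ is tight, with asymptotic bounds that only involve $p$ and $L$. Using \eqref{Sigma}, there is $Q_1=Q_1(p,L,\alpha)$ such that
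\begin{equation}
\label{Tight}
\limsup_{n\to+\infty}\ \dP_{\theta_n}\big(D_n(\theta_n)>Q_1\big)\le\alpha
\end{equation}
and, for any fixed $q$,
\begin{equation}
\label{Ball2}
\wh\sigma_n\cvgp1,\qquad\sup\{\sqrt n\,\Vert\vt-\theta_n\Vert_{\theta_n,n}:D_n(\vt)\le q\}=O_p(1).
\end{equation}

\begin{lem}[Explosive roots]
\label{LemExp}
There is $L_0=L_0(p,\alpha)\ge1$ such that, if $\rho_n^n\ge L_0$ for all $n$, then $\limsup_n\dP_{\theta_n}(1\notin\cC_n)\le\alpha$, whatever $Q$.
\end{lem}
\begin{proof}
Let $\chi=n\ln\rho_n\ge\ln L_0\ge2$. Let $\lambda$ be a root of modulus $\rho_n$, and take $b$ and $Y_k$ from \eqref{DefY}. On the event $\{1\notin\cC_n\}$, the matrix $S_n$ is invertible, $\wh\delta=1-\rho(\whn)$ is positive, and $D_n>q_*$ on $\{\rho\ge1\}$. We denote by $\wh A$ the companion matrix of $\whn$ and by $\wh\veps_k$ the residuals, so that $\Phi_k=\wh A\Phi_{k-1}+\wh\veps_ke_p$. By extraction, there are two cases to consider.

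\smallskip\noindent\textit{Case 1: $\chi>n^{1/4}$.} On the event, Lemma \ref{LemGrowth}(b) gives $\Vert\wh A^k\Vert\le C(k+1)^C$. Since $\sum\wh\veps_k^2\le\sum\veps_k^2$, we have $|\Phi_n|\le n^C$ outside a set of vanishing probability. As $|b|\le C\rho_n^p$, this implies for large $n$ that
\begin{equation}
\label{Small}
\Big|Y_0+\sum_{i=1}^n\lambda^{-i}\veps_i\Big|=\rho_n^{-n}|Y_n|\le\rho_n^{-2n/3}=o(\rho_n^{-n/2}).
\end{equation}
For either the real or the imaginary part, at least $n/5$ of the coefficients $\lambda^{-i}$ have this part greater than $\rho_n^{-n/2}/2$ in absolute value. The Kolmogorov--Rogozin inequality \citep[Chap. 2]{Petrov95} says that if $N$ independent summands each give mass at most $1-\eta$ to any interval of length $l$, then their sum gives mass $O((N\eta)^{-1/2})$ to any such interval. The noise being non-degenerate, \eqref{Small} has probability $O(n^{-1/2})$.

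\smallskip\noindent\textit{Case 2: $\chi\le n^{1/4}$.} Let $\eta=\alpha/4$, $m=\lfloor n/\chi\rfloor$ and $V_k=n\Gamma_m+S_k$. Note that $\rho_n^m\le\ee$. As in \citet{LW82}, the conditional mean of the $k$-th increment of $M_k\T V_k^{-1}M_k$ is at most $\Phi_{k-1}\T V_k^{-1}\Phi_{k-1}\le\ln(\det V_k/\det V_{k-1})$. By Jensen's inequality, \eqref{Init} and $\Gamma_{n+p}\preceq C^\chi\Gamma_m$, we get for large $n$
\[
\dE[M_n\T V_n^{-1}M_n]\le p\ln\big(1+\tr(V_0^{-1}\dE[S_n])\big)\le C\chi.
\]
By Lemma \ref{LemGram} and \eqref{Sigma}, outside a set of probability $2\eta+o(1)$,
\begin{equation}
\label{Good}
M_n\T S_n^{-1}M_n\le C\chi,\qquad\Vert\wh u\Vert_{\theta_n,m}^2\le C\chi/n,\qquad1/2\le\wh\sigma_n^2\le2.
\end{equation}
We now work on the intersection of \eqref{Good} and $\{1\notin\cC_n\}$. Let $R=\exp(\chi^2/n)$. If $L_0$ is large enough, Lemma \ref{LemGrowth}(a) and the Cauchy--Schwarz inequality give, on $|z|=R$,
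\[
\left|\frac{h_{\wh u}(z)}{f_{\theta_n}(z)}\right|\le C\Vert\wh u\Vert_{\theta_n,m}\Big(\sum_{j\ge0}\ee^{2aj/m}R^{-2j}\Big)^{1/2}\le\frac C{\sqrt\chi}\le\frac12.
\]
Hence $|h_b/f_{\whn}|\le2/|z-\lambda|$ on this circle, and Parseval's identity yields
\begin{equation}
\label{Short}
\Vert b\Vert_{\whn,\lfloor n/\chi^2\rfloor}^2\le C\sum_{j\ge0}\rho_n^{2j}R^{-2j}\le Cn.
\end{equation}
The residuals are orthogonal to the regressors, so $S_n\preceq\wh AS_n\wh A\T+n\wh\sigma_n^2e_pe_p\T+\Phi_0\Phi_0\T$. Since $\wh A$ is stable, we may iterate and use \eqref{Init} to obtain $S_n\preceq3n\,\Gamma(\whn)$ for large $n$. The second part of Lemma \ref{LemDist}, applied to $\whn$, then gives $q_*^2\le Cn\wh\delta$. By Lemma \ref{LemGrowth}(c), it follows that $\Vert b\Vert_{\whn}\le2\Vert b\Vert_{\whn,\lceil Cn\rceil}$. Lemma \ref{LemGrowth}(b) and \eqref{Short} finally lead to
\begin{equation}
\label{Poly}
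\sum_{k<n}|Y_k|^2\le3n\,\Vert b\Vert_{\whn}^2\le C\chi^Cn^2.
\end{equation}

On the other hand, let $n/2\le k<n$. The real or the imaginary part of $\sum_{i\le k}\lambda^{-i}\veps_i$ has variance at least $n/(C\chi)\to+\infty$ and coefficients bounded by 1. Once standardized, it is asymptotically normal by Lindeberg's theorem, uniformly in $k$. Since $|\lambda|^{2k}\ge\ee^\chi$, we have $\dP(|Y_k|^2\le\ee^\chi n/(C\chi))\le\eta+o(1)$ for a suitable $C$. By Markov's inequality, outside a set of probability $2\eta+o(1)$, this happens for at most half of these indices, and then $\sum_{k<n}|Y_k|^2\ge\ee^\chi n^2/(C\chi)$. This contradicts \eqref{Poly} if $L_0$ is large enough. Hence $\dP(1\notin\cC_n)\le4\eta+o(1)$.
\end{proof}

In the last lemma, the roots other than $\lambda$ and $\bar\lambda$ may be multiple and may lie on the unit circle. We write $\Vert u\Vert_n$ for $\Vert u\Vert_{\theta_n,n}$.

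\begin{lem}[Isolated root]
\label{LemIso}
Suppose that $n\delta_n\to c\in\dR$. Let $\lambda=\rho_n\ee^{\ii\omega}$ be a root of fixed type $d$, whose distance $g_n$ to the other $p-1$ roots satisfies $ng_n\to+\infty$. There are real-linear maps $\zeta:\dR^p\to\dC$, vectors $u_*$ with $\zeta(u_*)=1$ and $\sqrt n\Vert u_*\Vert_n=O(1)$, and variables $(N_n,H_n)\cvgd(N_{d,c},H_{d,c})$ with the following properties.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item We have $\re\zeta(\wh u)=N_n/H_n+o_p(1)$ and $u_*\T S_nu_*=H_n+o_p(1)$. Uniformly in $u$, we have $u\T S_nu\ge H_n|\zeta(u)|^2-o_p(1)\,n\Vert u\Vert_n^2$.
\item Let $1\ll k_n\ll n\min(g_n,1)$ and $R>0$. For large $n$ and uniformly over $\sqrt n\Vert u\Vert_n\le R$, exactly one root of $\theta_n+u$ lies within $k_n/n$ of $\lambda$. It has type $d$ and modulus $\rho_n+(\re\zeta(u)+o(1))/n$.
\end{enumerate}
\end{lem}
\begin{proof}
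Let $f_2$ be the quotient of $f_{\theta_n}$ by $z-\lambda$ if $d=1$, and by $(z-\lambda)(z-\bar\lambda)$ if $d=2$. By partial fractions, every $u\in\dR^p$ has a unique decomposition
\[
u=\frac dn\re(\ee^{\ii\omega}\zeta\,b)+u',
\]
where the sequence $y'$ associated with $u'$ is a solution of $f_2$, and where $\zeta=\zeta(u)$ is real if $d=1$. Let $u_*$ correspond to $\zeta=1$ and $u'=0$. Lemma \ref{LemEval} applies to $f_2$ at $z_n=1/\lambda=\bar\lambda+O(1/n)$. Together with a geometric sum, it gives
\begin{equation}
\label{Orth}
\max_{m\le n}\Big|\sum_{j<m}y_j'\lambda^j\Big|=o(\sqrt n)\Vert u'\Vert_n\qquad\text{and, if $d=2$,}\qquad\max_{m\le n}\Big|\sum_{j<m}\lambda^{2j}\Big|=o(n).
\end{equation}
In particular, $n\Vert u\Vert_n^2$ and $|\zeta|^2+n\Vert u'\Vert_n^2$ are of the same order. For $\Vert u'\Vert_n=1$, consider $n^{-3/2}\sum_{k<n}Y_k\,(u')\T\Phi_k$ and, if $d=2$, $n^{-2}\sum_{k<n}Y_k^2$. The initial value is negligible in both sums by \eqref{Init}. What remains are quadratic forms in the noise with $\max|c_{ij}|=o(1/n)$ by \eqref{Orth}, and they tend to 0 in probability by \eqref{Quad}. Applying this to an orthonormal basis of vectors $u'$, we obtain, uniformly in $u$,
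\begin{equation}
\label{Block}
u\T S_nu=H_n|\zeta|^2+(u')\T S_nu'+o_p(1)\,n\Vert u\Vert_n^2\qquad\text{with}\qquad H_n=\frac d{n^2}\sum_{k<n}|Y_k|^2.
\end{equation}

Let $N_n=u_*\T M_n=(d/n)\re(\ee^{\ii\omega}\sum_{k=1}^nY_{k-1}\veps_k)$, and identify $\dC$ with $\dR^2$ if $d=2$. The process $\sqrt{d/n}\sum_{k\le ns}\ee^{-\ii k\omega}\veps_k$ converges to $W$ by the Lindeberg invariance principle, since $n|\sin\omega|\to+\infty$ when $d=2$. The sequence $\ee^{-\ii k\omega}Y_k$ is a first-order autoregression with coefficient $\rho_n$ driven by these increments. By summation by parts, it converges to $J_c$ under the same scaling. Summing the squared moduli in \eqref{DefY},
\[
\frac dn\big(|Y_n|^2-|Y_0|^2\big)=n(\rho_n^2-1)H_n+2\rho_nN_n+\frac dn\sum_{k=1}^n\veps_k^2.
\]
In view of \eqref{DefNH}, this proves the convergence of $(N_n,H_n)$. By \eqref{Ball2} and the polarized form of \eqref{Block}, $N_n=u_*\T S_n\wh u=H_n\re\zeta(\wh u)+o_p(1)$. Part (a) follows.

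For (b), set $a=\ee^{\ii\omega}\zeta/n=O(1/n)$. We have
\begin{equation}
\label{Frac}
\frac{f_{\theta_n+u}(z)}{f_{\theta_n}(z)}=1-\frac a{z-\lambda}-\frac{\bar a\,\mathbf 1_{d=2}}{z-\bar\lambda}-G_{y'}(z).
\end{equation}
On the disc $|z-\lambda|\le k_n/n$, the last two terms are holomorphic and tend uniformly to 0, by Lemma \ref{LemEval}. After multiplication by $z-\lambda$, Rouch\'e's theorem gives exactly one zero, and it equals $\lambda+a(1+o(1))$. It is real by symmetry if $d=1$, and the disc does not meet the real line if $d=2$.
\end{proof}

We can now prove the theorem, with $Q_0=Q_1(p,L_0,\alpha)$. Let $(\theta_n)$ be any sequence and $r_n=\min(\rho_n,1)$. We must show that $\limsup_n\dP_{\theta_n}(r_n\notin\cC_n)\le\alpha$, and we are free to extract subsequences.

If $\rho_n^n\ge L_0$, this is Lemma \ref{LemExp}. If $n\delta_n\to+\infty$, then for any $0<\eta<q_\infty$ and large $n$, the inequality $U_n(q_\infty-\eta)\ge\rho_n$ implies $\rho_n\in\cC_n$ through \ref{R1}, and we use \eqref{Cover}. Otherwise we may assume that $\rho_n^n\le L_0$ and $c_n=n\delta_n\to c\in\dR$. Pick a root $\lambda$ of modulus $\rho_n$ and of fixed type $d$, at distance $g_n$ from the others. If $ng_n$ is bounded, then \ref{R2} with $\vt=\theta_n$ reduces for large $n$ to $D_n(\theta_n)\le Q$, and we use \eqref{Tight}.

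There remains the case $ng_n\to+\infty$. Note that $n(1-r_n)=c_n^+$. We may assume that $q_d(c_n^+)\to q$, and then $\dP(-\tau_{d,c^+}\ge q)\le\alpha$ because the laws are continuous in $c$ and have no atom. For $\eta>0$, set
\[
\vt=\whn+x_n^+\,u_*\qquad\text{with}\qquad x_n=c_n-c_n^++\eta-\re\zeta(\wh u).
\]
By Lemma \ref{LemIso} and \eqref{Ball2}, with a probability tending to 1, $\vt$ has a root of type $d$ and of modulus at least $r_n$. Moreover $D_n(\vt)=(\sqrt{H_n}+o_p(1))\,x_n^+$. If $r_n\notin\cC_n$, then \ref{R1} fails, so that $(\sqrt{H_n}+o_p(1))\,x_n>q_d(c_n^+)$. Letting $n\to+\infty$ and then $\eta\to0$,
\[
\limsup_{n\to+\infty}\ \dP_{\theta_n}(r_n\notin\cC_n)\le\dP\big(\min(c,0)\sqrt{H_{d,c}}-\tau_{d,c}\ge q\big).
\]
If $c\ge0$, this is at most $\alpha$. If $c<0$, then $q=q_d(0)$ and, by \eqref{DefNH}, the event reads
\[
d-Z_c(1)\ge2q\,\Big(\int_0^1Z_c\dd t\Big)^{1/2}\qquad\text{where}\qquad Z_c=|J_c|^2.
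\]
This event is decreasing in the path $Z_c$, which solves $\mathrm{d}Z=(d-2cZ)\dd t+2\sqrt Z\dd\widetilde W$ from 0 for a real Wiener process $\widetilde W$. By the comparison theorem for one-dimensional diffusions \citep[Thm. IX.3.7]{RY99}, the solutions driven by the same $\widetilde W$ satisfy $Z_c\ge Z_0$. The probability is therefore at most its value for $c=0$, which is $\alpha$.\qed

\subsection{Proof of Theorem \ref{ThmPow}}
\label{SecPow}

Let $\bar q$ be an upper bound for $Q$, $2q_\infty$ and the functions $q_1$ and $q_2$. Only the ellipsoid $\{D_n\le\bar q\}$ matters in the definition of $\cC_n$. Under \ref{H2}, by \eqref{Ball} and Lemma \ref{LemDist}, we have $\rho\le1-\delta_n/2$ on this ellipsoid with a probability tending to 1. This proves the first half of (a). If $n\delta_n\gg K_n$, then for $r\le1-\delta_n/2$ and large $n$, rule \ref{R2} is void and $|q_d(n(1-r))-q_\infty|\le\eta$. This proves (c).

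For the second half of (a), let $\vt_n$ be obtained by moving a dominant root of $\theta_n$ radially to the unit circle, as in Lemma \ref{LemDist}, and let $u=\theta_n-\vt_n$. The coefficients of $h_u/f_{\vt_n}=1-f_{\theta_n}/f_{\vt_n}$ satisfy $|y_j|\le2\delta_n+j\delta_n^2$. By \eqref{Init}, the Kullback--Leibler divergence
\[
\dE_{\vt_n}\Big[\ln\frac{\mathrm{d}\dP_{\vt_n}}{\mathrm{d}\dP_{\theta_n}}\Big]=\frac12\,\dE_{\vt_n}[u\T S_nu]=O(n)\,\Vert y\Vert_{n+p}^2
\]
is bounded. So an acceptance region cannot have probability at least $1-\alpha-o(1)$ under $\vt_n$ and $o(1)$ under $\theta_n$.

For (b), by \eqref{Ball2} we may restrict our attention to $\vt=\theta_n+u$ with $\sqrt n\Vert u\Vert_n\le R$. The zeros of $f_2$ are now inside the unit circle, at a distance $\gg1/n$ from it. By Lemma \ref{LemEval} and the maximum principle, $G_{y'}\to0$ uniformly on $\{|z|\ge1\}$. By \eqref{Frac}, a root of $\vt$ of modulus at least 1 must lie within $O(1/n)$ of $\lambda$ or $\bar\lambda$. Lemma \ref{LemIso}(b) with $k_n=2K_n$ shows that it has type $d$, that no other root lies within $K_n/n$ of it, and that $\re\zeta(u)\ge c-o(1)$. Hence \ref{R2} is void for $r=1$. Moreover, by Lemma \ref{LemIso}(a), any such $\vt$ satisfies
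\[
D_n(\vt)\ge t_n-o_p(1)\qquad\text{where}\qquad t_n=c\sqrt{H_n}-\frac{N_n}{\sqrt{H_n}}\cvgd\frac{d-|J_c(1)|^2}{2\sqrt{H_{d,c}}}.
\]
Conversely, for any $\eta>0$ and with a probability tending to 1, $\vt=\whn+(c+\eta-\re\zeta(\wh u))^+u_*$ has a root of type $d$ and modulus at least 1, and $D_n(\vt)=(t_n+\eta\sqrt{H_n})^++o_p(1)$. The limit of $t_n$ has no atom, because the law of $J_c$ is equivalent to that of $W$. Therefore the events $\{1\notin\cC_n\}$ and $\{t_n>q_d(0)\}$ differ by a set of vanishing probability, which gives \eqref{LocPow}.\qed

\section{Applications and perspectives}
\label{SecApp}

Testing with $U_n$ does not require an optimization in dimension $p$. For $\lambda\in\dC$, let $L_\lambda$ be the $p\times2$ matrix formed by the real and imaginary parts of $(\lambda^{p-1},\ldots,1)\T$, and let $\varphi_\lambda$ be the vector formed by those of $f_{\whn}(\lambda)$. The imaginary parts are dropped when $\lambda$ is real, and only real $\lambda$ are considered when $p=1$. Having $\lambda$ as a root is a linear constraint, under which the minimum of $D_n^2$ is
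\[
w_n(\lambda)=\wh\sigma_n^{-2}\,\varphi_\lambda\T\big(L_\lambda\T S_n^{-1}L_\lambda\big)^{-1}\varphi_\lambda.
\]
By continuity of $\rho$, we have $U_n<r$ if and only if $\rho(\whn)<r$ and $w_n(\lambda)>q_\infty^2$ for all $|\lambda|=r$. This is a search over one frequency, as for the real stability radius of control theory \citep{HP05}. For real $\lambda$, the direction $L_\lambda$ is the one singled out by \citet{BP23a}, and $w_n(1)$ is the square of the augmented Dickey--Fuller statistic. If the spectral radius is written $1-n^{-\beta}$ with $0<\beta<1$, then $-\ln(1-U_n)/\ln n$ is an asymptotically valid upper confidence bound for the extent of instability $\beta$, whatever the number and the location of the roots that approach the circle.

\smallskip

In summary, the stability of an autoregression and its margin can be certified without knowing anything about its roots, and with no asymptotic loss in the regular cases. The results are asymptotic, for a known order and without deterministic terms, and we have not studied their finite-sample accuracy. Theorems \ref{ThmCov} and \ref{ThmOpt} involve no tuning parameter. The constant $Q_0$ of Theorem \ref{ThmUR}, which guards against roots that cluster within $O(1/n)$ of the unit circle, comes from crude bounds, and we have not determined its best value. It would be interesting to know whether rule \ref{R2} can be dropped at the usual levels, that is, whether isolated roots are least favorable on the circle as they are inside it. Another open question is the extension to vector autoregressions, whose eigenvalues may have several Jordan blocks.

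\end{document}
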